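\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath, amssymb, amsfonts}
\usepackage{booktabs}
\usepackage{dsfont}

\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\minimize}{minimize}
\DeclareMathOperator{\E}{\mathsf{E}}
\DeclareMathOperator{\Prob}{\mathsf{P}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Exact Error Growth Rate of State Estimation over Packet-Erasure Multi-Access Channels with a Common Decoder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several independent, time-invariant, detectable Gauss--Markov sources report their Kalman estimates to one monitor over a packet-erasure multi-access channel that delivers at most one packet per slot. The classical stability criterion compares the growth of each source with the loss rate of its own link. We show that this criterion is not a fundamental limit when the monitor decodes all links jointly, because the choice of which source is heard can describe a source that is not heard. We then determine the limit that replaces it. We assume that the loss rates follow a finite Markov chain observed by all terminals, that acknowledgments are public, and that the terminals share a random seed. For any number of vector sources, we give an explicit number $\Gamma$, built from a variant of Gallager's function. If $\Gamma<1$, the mean square error can be kept bounded. If $\Gamma>1$, the optimal loss over a horizon $N$ is $\Gamma^{N+o(N)}$. Boundedness at $\Gamma=1$ is left open. The result holds for coordinated transmitters and, with fewer input distributions in the formula, for uncoordinated transmitters whose simultaneous packets are lost. Already for two scalar sources and constant loss rates, joint decoding can keep the error bounded when every design with one decoder per link has exponentially growing error.
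\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{remote} monitor can track an unstable process only if it is informed often enough. Suppose that a sensor sends its Kalman estimate over a link that loses each packet with probability $\lambda$, and that the dominant eigenvalue of the process is $a$. Then the mean square error (MSE) can be kept bounded precisely when $\lambda|a|^2<1$~\cite{schenato, gupta}. When several sources share a channel, it is natural to apply this test to each source and its own link.

Soleymani and G\"{u}nd\"{u}z~\cite{source} asked for the fundamental limits of state estimation over multi-terminal erasure channels. In their multi-access setting, two sources with different loss rates report to a common monitor, and each packet holds a Kalman estimate and the index of its source. The monitor runs one decoder per source, which sees only the link of that source. For this information structure, they present a threshold scheduler and a linear decoder as a globally optimal pair. They leave the setting without coordination between the transmitters for future work.

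A common monitor, however, sees all the links. When a source on a poor link has gone unheard for a long time, the pattern of packets on the better links can describe it, with no change to the content of any packet. This is possible even without coordination, since a transmitter can suppress the packets of another by colliding with them. In the present article, we determine exactly how much such signaling changes the exponential growth of the estimation error.

\subsection{Related Work}
The relevant studies fall into four classes. The first class concerns the design of observation-based schedulers. The optimality of a threshold scheduler and a linear decoder for one scalar source was proved in~\cite{lipsa}. Two Gaussian random variables and an estimator that sees the index of the scheduled one were studied in~\cite{vasconcelos}, random walks on a collision channel in~\cite{chen}, and Gauss--Markov sources on broadcast and multi-access channels in~\cite{source}.

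The second class concerns stability under packet loss. A critical loss rate for Kalman filtering was identified in~\cite{sinopoli}, and sensors that transmit their estimates were treated in~\cite{schenato, gupta}. A necessary and sufficient condition for many systems on shared Markov fading channels was obtained in~\cite{liu}. There, the schedule depends only on ages and channel states, so it carries no information about the sources.

The third class concerns coding for unstable systems. The data-rate theorem with unbounded noise was proved in~\cite{nair}. For randomly varying rates, exact conditions for scalar systems, and separate necessary and sufficient conditions for vector systems, were given in~\cite{minero1, minero2}. For noisy channels, stability was related to anytime capacity in~\cite{sahaimitter}. The closest work to our achievability proof is that of Sahai~\cite{sahai}. He showed that the delay exponent given by Gallager's function is attained with feedback on erasure channels, on channels with positive zero-error capacity, and on channels with an error-free side link. The signaling channel that arises here has, in general, none of these properties. It also coexists with real-valued packets, each of which resets one source and no other.

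The fourth class concerns the information carried by addresses and timing~\cite{protocol, queues}, including its use in event-triggered control of a single plant~\cite{khojasteh}.

\subsection{Contributions and Outline}
We consider independent, time-invariant, detectable vector sources, finite-state Markov loss rates known to all terminals, public acknowledgments, and a shared random seed. Under these assumptions, we find the exact exponential growth rate of the optimal loss, with and without coordination. This determines the mean-square stability region up to its boundary. For constant loss rates and coordinated transmitters, the critical number is strictly smaller than the classical one unless a source that attains the classical one has a best link. We also show that the region need not be a product of conditions on individual sources.

Several tools are borrowed. The lower bound uses H\"{o}lder's inequality as in Ar{\i}kan's bound on guessing~\cite{arikan}, together with the recursion behind the fact that feedback does not increase the cutoff rate (see~\cite{bunte}). The code splits intervals as in~\cite{horstein} and alternates data with control bits as in~\cite{sahai}. Smooth approximations of the longest queue are familiar in scheduling~\cite{lin}. Three ingredients are specific to this article:
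\begin{itemize}
\item a lower bound with unequal weights on the unstable modes, which accounts for the real-valued packets;
\item an inequality showing that control bits can be sent without error and without loss of exponent, although the zero-error capacity may be zero;
\item a scheduler that meets the lower bounds for all weights at once.
\end{itemize}
We do not use the theorems of~\cite{source}.

Section~\ref{sec:statement} formulates the two problems. Section~\ref{sec:main} states the results, and Section~\ref{sec:derivation} proves them. Section~\ref{sec:example} gives examples, and Section~\ref{sec:conclusions} concludes. Auxiliary lemmas are in the Appendix.

\subsection{Preliminaries}
We write $|x|$ for the Euclidean norm, $\spr(A)$ for the spectral radius, and $\mathbf{h}_{0:k}$ for $(h_0,\dots,h_k)$. The symbol $\kappa$ denotes a finite positive constant that may change from line to line, and $a\lesssim b$ means $a\le\kappa b$. Such constants never depend on time. In lower bounds, they do not depend on the policy either. We use Hoeffding's lemma in the following form: if $|X|\le\Delta$, then $\ln\E[e^X]\le\E[X]+\Delta^2/2$.

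\section{Problem Statement}\label{sec:statement}
The two problems share their source and channel models. The sources are indexed by $\mathcal{M}=\{1,\dots,M\}$ and satisfy
\begin{align}
x_{j,k+1}&=A_jx_{j,k}+w_{j,k},\\
y_{j,k}&=C_jx_{j,k}+v_{j,k}.
\end{align}
Their dimensions are arbitrary, and each pair $(A_j,C_j)$ is detectable. All initial states and noise vectors are mutually independent and Gaussian, with positive definite covariances. The noises have zero mean and time-invariant covariances. The local Kalman estimate is $\check{x}_{j,k}=\E[x_{j,k}|\mathbf{y}_{j,0:k}]$. A \emph{mode} of source $j$ is an eigenvalue of $A_j$ of modulus at least one. We list the modes of all sources, with algebraic multiplicity, as $a_1,\dots,a_I$, and assume $I\ge1$.

The channel state $\sigma_k$ is a finite Markov chain with transition matrix $T$, and its initial distribution has full support. Link $j$ has loss rate $\lambda_j(\sigma)\in[0,1]$ in state $\sigma$. Given the state sequence, the vectors $(\gamma_{j,k})_{j\in\mathcal{M}}\in\{0,1\}^M$ are independent over time, and $\gamma_{j,k}=0$ with probability $\lambda_j(\sigma_k)$. The channel is independent of the sources. Constant loss rates correspond to a chain with one state.

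Let $u_{j,k}\in\{0,1\}$ indicate that encoder $j$ transmits in slot $k$. The \emph{header} $h_k$ equals $j$ if $j$ is the only transmitter and $\gamma_{j,k}=1$. Otherwise $h_k=0$. The monitor receives
\begin{align}
z_{k+1}=\begin{cases}(\check{x}_{j,k},j),&\text{if } h_k=j\in\mathcal{M},\\ \mathfrak{E},&\text{if } h_k=0.\end{cases}
\end{align}
It thus cannot distinguish silence, loss, and collision. The header is acknowledged to all encoders. All terminals know the current channel state and a random seed $\varsigma$ that is independent of the sources and the channel. The information set of the monitor is $\mathcal{I}^d_k=\{\mathbf{z}_{1:k},\boldsymbol{\sigma}_{0:k},\varsigma\}$.

A policy profile $(\epsilon,\delta)$ specifies each $u_{j,k}$ as a measurable function of the information set $\mathcal{I}^{e_j}_k$ defined below, and each estimate $\hat{x}_{j,k}$ as a measurable function of $\mathcal{I}^d_k$. With $e_{j,k}=x_{j,k}-\hat{x}_{j,k}$, the total MSE is $D_k=\sum_j\E[|e_{j,k}|^2]$. As in~\cite{source}, the loss is
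\begin{align}
\Phi_N(\epsilon,\delta)=\E\bigg[\sum_{k=0}^N\sum_{j\in\mathcal{M}}\big(\theta_ju_{j,k}+\omega_j|e_{j,k}|^2\big)\bigg],
\end{align}
where we take fixed coefficients $\theta_j\ge0$ and $\omega_j>0$.

\subsection{State Estimation with Coordination}
Here the encoders share their measurements, as in~\cite{source}. The set $\mathcal{I}^{e_j}_k$ consists of $\mathbf{h}_{0:k-1}$, $\boldsymbol{\sigma}_{0:k}$, $\varsigma$, and the outputs of all sources up to time $k$. Let $\mathcal{E}_1$ be the set of such encoding policies with $\sum_ju_{j,k}\le1$. The first problem is
\begin{flalign}
\qquad\textit{Problem 1:}\qquad\underset{\epsilon\in\mathcal{E}_1,\,\delta}{\minimize}\ \Phi_N(\epsilon,\delta).&&
\end{flalign}

\subsection{State Estimation without Coordination}
Here $\mathcal{I}^{e_j}_k=\{\mathbf{y}_{j,0:k},\mathbf{h}_{0:k-1},\boldsymbol{\sigma}_{0:k},\varsigma\}$. Several encoders may transmit at once, in which case nothing is delivered. Let $\mathcal{E}_2$ be the set of such encoding policies. The second problem is
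\begin{flalign}
\qquad\textit{Problem 2:}\qquad\underset{\epsilon\in\mathcal{E}_2,\,\delta}{\minimize}\ \Phi_N(\epsilon,\delta).&&
\end{flalign}
In either problem, $\Phi_N^\star$ denotes the infimum of the loss.

\section{Main Results}\label{sec:main}
Put $\lambda_0(\sigma)=1$. For Problem~1, let $\mathcal{Q}$ be the set of all probability vectors $q=(q_0,\dots,q_M)$. For Problem~2, let $\mathcal{Q}$ consist of those that are supported on $\{0,j\}$ for some $j\in\mathcal{M}$. The two problems differ only in this choice.

\begin{definition}[Signaling factor]
For a nonempty set $\mathcal{S}\subseteq\mathcal{M}$ and $\rho>0$, let
\begin{align}\label{eq:F}
F_{\mathcal{S}}(\rho,\sigma,q)&=\bigg(\sum_{\ell=0}^Mq_\ell\,\lambda_\ell(\sigma)^{\frac1{1+\rho}}\bigg)^{1+\rho}\nonumber\\
&\qquad+\sum_{j\in\mathcal{M}\setminus\mathcal{S}}\big(1-\lambda_j(\sigma)\big)q_j^{1+\rho}
\end{align}
and $g_{\mathcal{S}}(\rho,\sigma)=\min_{q\in\mathcal{Q}}F_{\mathcal{S}}(\rho,\sigma,q)$. The signaling factor of $\mathcal{S}$ is
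\begin{align}
G_{\mathcal{S}}(\rho)=\spr\big(\diag\{g_{\mathcal{S}}(\rho,\cdot)\}\,T\big).
\end{align}
\end{definition}

\begin{definition}[Critical number]
Let $\mathcal{P}$ be the set of vectors $p\in[0,2]^I$ with $\sum_ip_i=2$. Let $\mathcal{S}(p)$ be the set of sources that have a mode $i$ with $p_i>0$. The critical number is
\begin{align}\label{eq:Gamma}
\Gamma=\max_{p\in\mathcal{P}}\ G_{\mathcal{S}(p)}\big(\|p\|_\infty\big)\prod_{i=1}^I|a_i|^{p_i}.
\end{align}
\end{definition}

The factor $G_{\mathcal{S}}(\rho)$ is continuous in $\rho$ and does not increase when $\mathcal{S}$ grows. The objective in (\ref{eq:Gamma}) is therefore upper semicontinuous, and the maximum is attained. Our main result is the next theorem.

\begin{theorem}\label{thm:main}\emph{
Under the assumptions of Section~\ref{sec:statement}, the following statements hold for Problem~1 and for Problem~2, each with its own $\Gamma$.
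\begin{enumerate}
\item[(i)] For every $0<\mu<\Gamma$, there is $\kappa$ such that every policy profile satisfies $1+D_k\ge\mu^k/\kappa$ for all $k$. In Problem~2, this remains true if a packet may carry any function of the information set of its sender.
\item[(ii)] For every $\mu>\Gamma$, there are $\kappa$ and a policy profile such that $D_k\le\kappa(1+\mu^k)$ for all $k$.
\end{enumerate}
Consequently, the MSE can be kept bounded if $\Gamma<1$, it cannot if $\Gamma>1$, and
\begin{align}\label{eq:rate}
\lim_{N\to\infty}(\Phi_N^\star)^{1/N}=\max\{1,\Gamma\}.
\end{align}}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:derivation}.
\end{IEEEproof}

\begin{remark}
The quantity $-\ln F_{\mathcal{S}}$ is Gallager's function~\cite{gallager} of the channel from the transmitting index to the header, with the outputs in $\mathcal{S}$ deleted. These outputs are deleted because a packet from $\mathcal{S}$ removes the accumulated error of its source, while any other packet helps $\mathcal{S}$ only through its header. The vector $p$ describes which modes have large errors at the same time and so compete for the headers. Section~\ref{sec:example} shows that it is not enough to test vectors that are uniform on their support.
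\end{remark}

\begin{remark}
In Problem~1, it matters that a packet carries only the estimate of its own source, as in~\cite{source}. Otherwise all the data could be sent on the best link. In Problem~2, no such restriction is needed. Unlike~\cite{source}, we let the monitor observe the channel state, which is no assumption for constant loss rates. If the monitor does not observe it, or if there is no seed, part (i) still holds, but we do not claim part (ii).
\end{remark}

The next corollaries compare $\Gamma$ with the classical criterion. We call the decoders \emph{dedicated} if $\hat{x}_{j,k}$ depends on the channel outputs only through the packets of source $j$ and their times. This is the information structure of~\cite{source}, and it includes the usual linear decoder. Define
\begin{align}\label{eq:Gamma0}
\Gamma_0=\max_{j:\,\spr(A_j)\ge1}\spr\big(\diag\{\lambda_j(\cdot)\}\,T\big)\spr(A_j)^2.
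\end{align}

\begin{corollary}\label{cor:1}\emph{
In both problems, $\Gamma\le\Gamma_0$, and every policy profile with dedicated decoders satisfies $D_k\gtrsim\Gamma_0^k$. In Problem~1 with constant loss rates, $\Gamma=\Gamma_0$ if and only if the maximum in (\ref{eq:Gamma0}) is attained by a source whose loss rate is the smallest in $\mathcal{M}$.}
\end{corollary}
\begin{IEEEproof}
See Section~\ref{sec:derivation}.
\end{IEEEproof}

\begin{corollary}\label{cor:2}\emph{
Consider two scalar sources with $|a_1|,|a_2|\ge1$ and constant loss rates $\lambda_2<\lambda_1$. Define
\begin{align}
\psi(\lambda)=\frac1{\sqrt{\lambda}}\Bigg(1+\sqrt{\frac{\big(\lambda^{1/3}-\lambda_2^{1/3}\big)^3}{1-\lambda_2}}\Bigg).
\end{align}
Then $\Gamma=\max\{a_1^2/\bar{a}^2,\lambda_2a_2^2\}$, where $\bar{a}=\psi(\lambda_1)$ in Problem~1 and $\bar{a}=\max\{\lambda_1^{-1/2},\psi(1)\}$ in Problem~2.}
\end{corollary}
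\begin{IEEEproof}
See Section~\ref{sec:derivation}.
\end{IEEEproof}

\begin{remark}
In the setting of Corollary~\ref{cor:2}, suppose that $\lambda_1^{-1/2}<|a_1|<\bar{a}$ and $\lambda_2a_2^2<1$. Then the MSE grows exponentially under every design with dedicated decoders, while a common decoder can keep it bounded. With coordination, this interval for $|a_1|$ is nonempty whenever the two loss rates differ.
\end{remark}

\section{Derivation of Main Results}\label{sec:derivation}
We first prove Theorem~\ref{thm:main}.

\begin{IEEEproof}
Step 0 fixes notation, Step 1 proves (i), and Steps 2 and 3 prove (ii).

\underline{Step 0.}
Group the modes of each source by their modulus, and call each group a \emph{class}. Class $c$ has $d_c$ modes of modulus $e^{r_c}$, where $r_c\ge0$. The state space of source $j$ is a direct sum of real $A_j$-invariant subspaces: one of dimension $d_c$ for each of its classes, and one for its stable eigenvalues. A subscript $c$ denotes the corresponding component in fixed coordinates. For every $\varepsilon>0$,
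\begin{align}\label{eq:growth}
e^{(r_c-\varepsilon)k}|x|\lesssim|A_c^kx|\lesssim e^{(r_c+\varepsilon)k}|x|.
\end{align}
By detectability, $x_{j,k}-\check{x}_{j,k}$ has bounded covariance. The increments $\check{x}_{j,k+1}-A_j\check{x}_{j,k}$ are independent zero-mean Gaussian vectors with bounded covariances.

The \emph{letter} of a slot is $j$ if $j$ is the only transmitter, and $0$ otherwise. Letter $\ell$ produces header $0$ with probability $\lambda_\ell(\sigma_k)$, and header $\ell$ otherwise. Choosing for $q$ a point mass in $\mathcal{S}$ gives
\begin{align}\label{eq:direct}
g_{\mathcal{S}}(\rho,\sigma)\le\min_{j\in\mathcal{S}}\lambda_j(\sigma).
\end{align}

Given $\sigma_0$, the expectation of $\prod_{t<k}g_{\mathcal{S}}(\rho,\sigma_t)$ is a row sum of $(\diag\{g_{\mathcal{S}}(\rho,\cdot)\}T)^k$. The largest row sum is at least the spectral radius of this matrix, and $\sigma_0$ has full support. Hence
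\begin{align}\label{eq:lowerG}
\E\Big[\textstyle\prod_{t<k}g_{\mathcal{S}}(\rho,\sigma_t)\Big]\gtrsim G_{\mathcal{S}}(\rho)^k.
\end{align}
By Gelfand's formula, for every $\eta>G_{\mathcal{S}}(\rho)$,
\begin{align}\label{eq:upperG}
\E\Big[\textstyle\prod_{t<k}g_{\mathcal{S}}(\rho,\sigma_t)\,\Big|\,\sigma_0\Big]\lesssim\eta^k.
\end{align}

\underline{Step 1.}
Let $p$ attain the maximum in (\ref{eq:Gamma}), and put $\mathcal{S}=\mathcal{S}(p)$ and $\rho=\|p\|_\infty$. In this step, $c$ ranges over the classes of the sources in $\mathcal{S}$. The numbers $P_c=\sum_{i\in c}p_i$ satisfy $P_c\le d_c\rho$ and $\sum_cP_c=2$.

Let $\xi=(x_{j,0})_{j\in\mathcal{S}}$. Let $\zeta$ collect the other initial states, all process and measurement noises, all channel states, and the seed. Then $\xi$ is independent of $\zeta$. Let $\mathsf{U}$ be the uniform distribution on the set where every component of $\xi$ from Step 0 has norm at most one. The law of $\xi$ dominates a positive multiple of $\mathsf{U}$.

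Fix a policy profile and a value of $\zeta$. The letter in slot $t$ is then a function of $\xi$ and $\mathbf{h}_{0:t-1}$. We apply Lemma~\ref{lem:recursion} with the distribution $\mathsf{U}$ and use its notation. Its hypothesis $F_{\mathcal{S}}\ge g_{\mathcal{S}}$ is immediate in Problem~1. In Problem~2, the decisions of the encoders outside $\mathcal{S}$ are determined by $\zeta$ and $\mathbf{h}_{0:t-1}$, and there are two cases.
\begin{itemize}
\item If one of these encoders, say $j$, transmits, the letter lies in $\{0,j\}$ for every $\xi$. Its distribution then belongs to $\mathcal{Q}$.
\item If none of them transmits, the letter lies in $\{0\}\cup\mathcal{S}$. The first term of (\ref{eq:F}) is then at least $\min_{j\in\mathcal{S}}\lambda_j(\sigma_t)$, and (\ref{eq:direct}) applies.
\end{itemize}
Therefore, in both problems,
\begin{align}\label{eq:Zlower}
\sum_{\mathbf{h}\in\mathcal{N}_k}Z(\mathbf{h})^{1+\rho}\ge\prod_{t<k}g_{\mathcal{S}}(\rho,\sigma_t).
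\end{align}

Now fix $\mathbf{h}\in\mathcal{N}_k$, that is, a header sequence with no entry in $\mathcal{S}$. Every delivered packet is a function of $(\zeta,\mathbf{h})$. In Problem~2, this is true for arbitrary packet contents. So the estimates are functions of $(\zeta,\mathbf{h})$ as well. Since $A_c$ is invertible, we can write $e_{c,k}=A_c^k(\xi_c-\hat{\xi}_c)$, where $\hat{\xi}_c$ does not depend on $\xi$. Define
\begin{align*}
\vartheta_c&=\min\big\{1,\max\{|\xi_c-\hat{\xi}_c|,e^{-r_ck}\}\big\},\qquad\vartheta=\textstyle\prod_c\vartheta_c^{d_c}.
\end{align*}
By (\ref{eq:growth}), and because $\vartheta_c\le1$ and $P_c\le d_c\rho$,
\begin{align}\label{eq:volume}
1+\sum_j|e_{j,k}|^2&\gtrsim\max_c\big(e^{(r_c-\varepsilon)k}\vartheta_c\big)^2\nonumber\\
&\ge\prod_c\big(e^{(r_c-\varepsilon)k}\vartheta_c\big)^{P_c}\nonumber\\
&\ge e^{-2\varepsilon k}\,\vartheta^\rho\prod_i|a_i|^{p_ik}.
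\end{align}

Integration in polar coordinates around $\hat{\xi}_c$ shows that the integral of $\vartheta_c^{-d_c}$ over the unit ball of $\mathbb{R}^{d_c}$ is at most $\kappa(1+k)$, uniformly in $\hat{\xi}_c$. Hence $\int\vartheta^{-1}d\mathsf{U}\lesssim(1+k)^I$. By H\"{o}lder's inequality and $\rho\le2$,
\begin{align}\label{eq:holder}
Z(\mathbf{h})^{1+\rho}&\le\Big(\int\Prob(\mathbf{h}|\xi)\,\vartheta^\rho\,d\mathsf{U}\Big)\Big(\int\vartheta^{-1}d\mathsf{U}\Big)^\rho\nonumber\\
&\lesssim(1+k)^{2I}\int\Prob(\mathbf{h}|\xi)\,\vartheta^\rho\,d\mathsf{U}.
\end{align}

Multiply (\ref{eq:volume}) by $\Prob(\mathbf{h}|\xi)$, integrate against $\mathsf{U}$, sum over $\mathbf{h}\in\mathcal{N}_k$, and average over $\zeta$. By (\ref{eq:holder}), (\ref{eq:Zlower}), and (\ref{eq:lowerG}),
\begin{align*}
1+D_k\gtrsim(1+k)^{-2I}e^{-2\varepsilon k}\,\Gamma^k.
\end{align*}
Since $\varepsilon>0$ is arbitrary, (i) follows.

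\underline{Step 2.}
We construct the policy profile. It describes each class by a stream of bits, and uses the headers to serve one stream at a time. By decreasing $\mu$ if necessary, we may assume $\mu\ne1$. Choose $\mu_1>\Gamma$ and $\varepsilon>0$ with $\mu_1e^{6\varepsilon}<\mu$.

We first select finitely many signaling protocols. Let $\mathcal{P}'\subseteq\mathcal{P}$ be the compact set of vectors that are constant on each class. Write $p_c$ for the common value, so that $\sum_cd_cp_c=2$, and put $R(p)=\sum_cd_cp_cr_c$. For $p^\circ\in\mathcal{P}'$, let $\mathcal{S}^\circ=\mathcal{S}(p^\circ)$ and $\rho^\circ=\|p^\circ\|_\infty$. Choose a class $c^\circ$ with $p^\circ_{c^\circ}=\rho^\circ$. By (\ref{eq:Gamma}),
\begin{align*}
\eta^\circ:=\mu_1e^{-R(p^\circ)}>G_{\mathcal{S}^\circ}(\rho^\circ).
\end{align*}

For every $n$, Lemma~\ref{lem:pipe} provides an $n$-slot protocol by which the source of $c^\circ$ conveys $L$ bits. Choose an integer $B^\circ\ge1$ with $2^{-\rho^\circ B^\circ}\le\eta^\circ$, and replace $L$ by $\min\{L,B^\circ n\}$. Let $\mathcal{N}$ be the event that no packet from $\mathcal{S}^\circ$ is delivered during the protocol. For every initial channel state,
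\begin{align}\label{eq:pipe}
\E\big[2^{-\rho^\circ L}\mathds{1}_{\mathcal{N}}\big]\le\kappa^\circ(\eta^\circ)^n,
\end{align}
where $\kappa^\circ$ does not depend on $n$.

Let $\mathcal{U}(p^\circ)$ be the set of $p\in\mathcal{P}'$ such that
\begin{align}
&p_c>p_c^\circ/2\ \text{ whenever } p_c^\circ>0,\label{eq:nbhd1}\\
&R(p)<R(p^\circ)+\varepsilon,\qquad(\rho^\circ-p_{c^\circ})B^\circ\ln2<\varepsilon.\label{eq:nbhd2}
\end{align}
This is a relatively open neighborhood of $p^\circ$ that does not depend on $n$. Fix a finite list of points $p^\circ$ whose neighborhoods cover $\mathcal{P}'$.

Next we choose $n$. Put
\begin{align*}
\beta_c=\lceil nd_c(r_c+\varepsilon)/\ln2\rceil,\qquad\alpha_c=\beta_c\ln2/d_c.
\end{align*}
Take $n$ so large that Lemma~\ref{lem:source} applies to every class, that $\alpha_c\le n(r_c+2\varepsilon)$, and that $\kappa^\circ(\mu_1e^{6\varepsilon})^n\le\mu^n/4$ for every point on the list. For $p\in\mathcal{U}(p^\circ)$, (\ref{eq:pipe}) and (\ref{eq:nbhd2}) then give
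\begin{align}\label{eq:frame}
&\E\Big[e^{\sum_cd_cp_c\alpha_c}\,2^{-p_{c^\circ}L}\,\mathds{1}_{\mathcal{N}}\Big]\nonumber\\
&\qquad\le e^{n(R(p^\circ)+5\varepsilon)}\,e^{n\varepsilon}\,\kappa^\circ(\eta^\circ)^n\le\mu^n/4.
\end{align}

Divide time into frames of $n$ slots. For each class $c$, its encoder applies the code of Lemma~\ref{lem:source} to $\check{x}_{c,k}$. This code appends $\beta_c$ bits to a first-in first-out queue at the end of every frame. Whenever a packet of a source is delivered, the queues of its classes are emptied, and their codes restart from the estimate in that packet.

Let $Q_c$ be the queue length at the start of a frame, initially zero, and put $b_c=Q_c\ln2/d_c$. For a constant $H$ to be chosen in Step 3, define
\begin{align}
V=\Big(\sum_ce^{b_c/H}\Big)^{2H},\qquad\pi_c=\frac{e^{b_c/H}}{\sum_{c'}e^{b_{c'}/H}}.
\end{align}
The vector with entries $p_c=2\pi_c/d_c$ lies in $\mathcal{P}'$. In the frame, the terminals run the protocol of the first $p^\circ$ on the list with $p\in\mathcal{U}(p^\circ)$. Its input string is the content of queue $c^\circ$, followed by zeros. The bits conveyed leave the queue. The queue lengths are determined by past headers and channel states, so every terminal knows them. The policy is therefore admissible in the problem under consideration.

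By the last assertion of Lemma~\ref{lem:pipe}, applied frame by frame, the conditional law of the headers and channel states given the source trajectories does not depend on those trajectories. Thus the restart times and queue lengths are independent of the sources, and we may apply Lemma~\ref{lem:source} conditionally on them.

Let $k$ lie in a given frame. At the start of that frame, the monitor holds all the bits that the current code of class $c$ emitted up to some time $t$ with $k-t\le n(Q_c/\beta_c+2)$. Since $n(r_c+\varepsilon)Q_c/\beta_c\le b_c$, it can estimate $\check{x}_{c,k}$ with conditional MSE at most $\kappa e^{2b_c}\le\kappa V$. It estimates the stable components by zero. Hence
\begin{align}\label{eq:DV}
D_k\lesssim1+\E[V],
\end{align}
where $V$ is evaluated at the start of the frame that contains $k$.

\underline{Step 3.}
We bound the value $V'$ of $V$ at the start of the next frame. Let $\Delta$ be an upper bound on all the $\alpha_c$ and all the $B^\circ n\ln2$. It does not depend on $H$. Each $b_c$ increases by at most $\alpha_c$ in a frame, so $V'\le e^{2\Delta}V$ always holds.

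By (\ref{eq:nbhd1}) and the finiteness of the list, there is $\bar{\pi}>0$, independent of $H$, such that $\pi_c\ge\bar{\pi}$ whenever $p_c^\circ>0$. Also, $e^{b_c/H}=\pi_cV^{1/(2H)}$. So for each $H$ there is $\bar{V}$ such that $V\ge\bar{V}$ implies
\begin{align}\label{eq:large}
e^{b_c/H}\ge2\ \text{ and }\ Q_c\ge B^\circ n\quad\text{whenever } p_c^\circ>0.
\end{align}
Assume $V\ge\bar{V}$.

On the event $\mathcal{N}$, queue $c^\circ$ does not run out of bits, by (\ref{eq:large}). The increment of $b_c$ is at most $s_c$, where $s_c=\alpha_c$ for $c\ne c^\circ$ and $s_{c^\circ}=\alpha_{c^\circ}-L\ln2/d_{c^\circ}$. Since $|s_c|\le\Delta$, Hoeffding's lemma gives
\begin{align*}
\frac{V'}{V}&\le\Big(\sum_c\pi_ce^{s_c/H}\Big)^{2H}\le e^{\Delta^2/H}\,e^{2\sum_c\pi_cs_c}\\
&=e^{\Delta^2/H}\,e^{\sum_cd_cp_c\alpha_c}\,2^{-p_{c^\circ}L}.
\end{align*}

Outside $\mathcal{N}$, a packet of some source in $\mathcal{S}^\circ$ is delivered. That source has a class $c$ with $p_c^\circ>0$, and the new value of $b_c$ is $\alpha_c$. By (\ref{eq:large}),
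\begin{align*}
\frac{V'}{V}\le e^{2\Delta}\big(1-\pi_c+\pi_ce^{-b_c/H}\big)^{2H}\le e^{2\Delta}\Big(1-\frac{\bar{\pi}}2\Big)^{2H}.
\end{align*}

Choose $H$ so large that $e^{\Delta^2/H}\le2$ and that the last bound is at most $\mu^n/2$. By (\ref{eq:frame}), the expectation of $V'$ given the past is at most $\mu^nV$ when $V\ge\bar{V}$. In all cases, therefore,
\begin{align*}
\E[V']\le\mu^n\E[V]+e^{2\Delta}\bar{V}.
\end{align*}
Since $\mu\ne1$, iteration gives $\E[V]\lesssim1+\mu^{mn}$ after $m$ frames. Together with (\ref{eq:DV}), this proves (ii).

Finally, the transmission cost is $O(N)$, and every profile satisfies $\Phi_N\ge(\min_j\omega_j)\max\{D_0,D_N\}$. The term $D_0$ is at least the total variance of the initial states, which is positive. So (i) and (ii) imply (\ref{eq:rate}).
\end{IEEEproof}

Next, we prove Corollaries~\ref{cor:1} and~\ref{cor:2}.

\begin{IEEEproof}
For Corollary~\ref{cor:1}, consider the event that $\gamma_{j,t}=0$ for all $t<k$. It is independent of the sources. As in (\ref{eq:lowerG}), its probability is at least a constant times $\spr(\diag\{\lambda_j(\cdot)\}T)^k$. On this event, a dedicated decoder has received nothing, so its estimate is independent of $x_{j,k}$. Its conditional MSE is at least the total variance of $A_j^kx_{j,0}$, which is at least a constant times $\spr(A_j)^{2k}$. Hence $D_k\gtrsim\Gamma_0^k$.

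Let $p$ attain $\Gamma$, put $\mathcal{S}=\mathcal{S}(p)$ and $\rho=\|p\|_\infty$, and let $j$ maximize $\spr(A_j)$ over $\mathcal{S}$. The spectral radius of a nonnegative matrix is monotone in its entries, so (\ref{eq:direct}) gives
\begin{align*}
\Gamma&\le G_{\mathcal{S}}(\rho)\spr(A_j)^2\\
&\le\spr\big(\diag\{\lambda_j(\cdot)\}T\big)\spr(A_j)^2\le\Gamma_0.
\end{align*}

Now consider Problem~1 with constant rates. If $\Gamma=\Gamma_0$, then $j$ attains (\ref{eq:Gamma0}) and $G_{\mathcal{S}}(\rho)=\lambda_j$. Suppose that $\lambda_\ell<\lambda_j$ for some $\ell$. Start from the point mass at $j$ and move a small mass $t$ to $\ell$. The first term of (\ref{eq:F}) decreases by an amount of order $t$, and the second increases by at most $t^{1+\rho}$. This contradicts $G_{\mathcal{S}}(\rho)=\lambda_j$, so $\lambda_j$ is the smallest loss rate.

Conversely, suppose that a source $j$ with the smallest loss rate attains (\ref{eq:Gamma0}). Then $F_{\{j\}}\ge\lambda_j$. Putting all of $p$ on the largest mode of $j$ gives $\Gamma\ge\Gamma_0$.

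For Corollary~\ref{cor:2}, note that $G_{\mathcal{S}}\ge\lambda_2$ always holds, with equality if $2\in\mathcal{S}$. Hence $\Gamma=\max\{G_{\{1\}}(2)a_1^2,\lambda_2a_2^2\}$. Suppose that $q$ puts mass $t$ on letter $2$, and the rest on a letter in $\{0,1\}$ with loss rate $\lambda$. With $s=\lambda^{1/3}-\lambda_2^{1/3}$,
\begin{align*}
F_{\{1\}}=(\lambda^{1/3}-st)^3+(1-\lambda_2)t^3.
\end{align*}
This function is convex on $[0,1]$ and stationary at
\begin{align*}
t=\lambda^{1/3}\sqrt{s}\big/\big(\sqrt{1-\lambda_2}+s^{3/2}\big).
\end{align*}
This point lies in $[0,1]$ because $\lambda_2^{2/3}s\le1-\lambda_2$, and the value there is $\psi(\lambda)^{-2}$. In Problem~1, moving mass from letter $0$ to letter $1$ does not increase $F_{\{1\}}$, so $G_{\{1\}}(2)=\psi(\lambda_1)^{-2}$. In Problem~2, the supports $\{0,1\}$ and $\{0,2\}$ give $\lambda_1$ and $\psi(1)^{-2}$, respectively.
\end{IEEEproof}

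\section{Numerical Example}\label{sec:example}
In the first scenario, two scalar sources have constant loss rates, with $\lambda_2=0.1$ and $1\le|a_2|\le3$. The table lists the critical value of $|a_1|$ from Corollary~\ref{cor:2}, next to the classical value $\lambda_1^{-1/2}$.
\begin{center}
\begin{tabular}{cccc}
\toprule
$\lambda_1$&Classical&Uncoordinated&Coordinated\\
\midrule
0.3&1.826&1.826&2.005\\
0.8&1.118&1.413&1.491\\
1.0&1.000&1.413&1.413\\
\bottomrule
\end{tabular}
\end{center}
The first row has the loss rates used in~\cite{source}. For $a_1=2$, every design with dedicated decoders has $D_k\gtrsim1.2^k$, whereas coordinated encoders and a common decoder can keep the MSE bounded. In the last row, a source can be tracked although none of its packets is ever delivered.

In the second scenario, three encoders are coordinated. Sources 1 and 2 are scalar, with $|a_1|\ge|a_2|\ge1$ and $\lambda_1=\lambda_2=1/4$. Source 3 is stable and has $\lambda_3=0$. For every nonempty $\mathcal{S}\subseteq\{1,2\}$, it is optimal to support $q$ on letter $3$ and one letter in $\mathcal{S}$. Hence
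\begin{align*}
G_{\mathcal{S}}(\rho)&=\min_{0\le t\le1}\big\{\tfrac14(1-t)^{1+\rho}+t^{1+\rho}\big\}=\big(1+4^{1/\rho}\big)^{-\rho},\\
\Gamma&=\max_{1\le\rho\le2}|a_1|^\rho|a_2|^{2-\rho}\big(1+4^{1/\rho}\big)^{-\rho}.
\end{align*}
The endpoints give the conditions $|a_1|<3$ and $|a_1a_2|<5$. The second shows that the sources compete for the headers. These two conditions are still not sufficient. For $(a_1,a_2)=(2.99,1.66)$, the objective is about $0.993$ at both endpoints, but about $1.009$ at $\rho=3/2$. The MSE of this system therefore diverges under every policy profile.

\section{Conclusions}\label{sec:conclusions}
We determined the exponential growth rate of the optimal estimation loss over a packet-erasure multi-access channel with a common decoder, with and without coordination. The result assumes independent time-invariant sources, commonly observed Markov loss rates, public acknowledgments, and a shared seed. It shows that whether a source can be tracked may depend on the other links of the network and on the other sources that compete for them. Three questions remain open: boundedness at $\Gamma=1$, the limit when the monitor does not observe the channel state, and the exact frequency-distortion tradeoff when $\Gamma<1$.

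\section{Appendix}
In the first three lemmas, $\mathcal{S}$ and $\rho\in(0,2]$ are fixed. We write $F(\sigma,q)$, $g(\sigma)$, and $G$ for the corresponding quantities. We let $\mathcal{N}_k$ be the set of header sequences of length $k$ with no entry in $\mathcal{S}$. The first lemma is used in both halves of the theorem.

\begin{lemma}\label{lem:recursion}\emph{
Fix the channel states and a distribution $\mathsf{U}$. Suppose that the letter in each slot is a function of a parameter $\xi$ and the past headers. Let $\Prob(\mathbf{h}|\xi)$ be the probability of the header sequence $\mathbf{h}$, and let
\begin{align*}
Z(\mathbf{h})=\int\Prob(\mathbf{h}|\xi)^{\frac1{1+\rho}}\,d\mathsf{U}(\xi).
\end{align*}
If $Z(\mathbf{h})>0$, call $\Prob(\mathbf{h}|\xi)^{1/(1+\rho)}d\mathsf{U}/Z(\mathbf{h})$ the tilted law of $\xi$, and let $q(\mathbf{h})$ be the distribution of the next letter under it. Suppose that $F(\sigma_t,q(\mathbf{h}))\ge g(\sigma_t)$ for all $t<k$ and all such $\mathbf{h}\in\mathcal{N}_t$. Then
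\begin{align*}
\sum_{\mathbf{h}\in\mathcal{N}_k}Z(\mathbf{h})^{1+\rho}\ge\prod_{t<k}g(\sigma_t).
\end{align*}
If the hypothesis always holds with equality, so does the conclusion.}
\end{lemma}

\begin{IEEEproof}
Let $\mathbf{h}\in\mathcal{N}_t$ and $q=q(\mathbf{h})$. By definition,
\begin{align*}
Z(\mathbf{h},0)&=Z(\mathbf{h})\textstyle\sum_\ell q_\ell\lambda_\ell(\sigma_t)^{1/(1+\rho)},\\
Z(\mathbf{h},j)&=Z(\mathbf{h})\,q_j\big(1-\lambda_j(\sigma_t)\big)^{1/(1+\rho)},\qquad j\in\mathcal{M}.
\end{align*}
Hence $\sum_{h'\notin\mathcal{S}}Z(\mathbf{h},h')^{1+\rho}=Z(\mathbf{h})^{1+\rho}F(\sigma_t,q)$. Sequences with $Z(\mathbf{h})=0$ contribute nothing. The claim follows by induction, since $Z=1$ for the empty sequence.
\end{IEEEproof}

In the next two lemmas, one source in $\mathcal{S}$ is the \emph{speaker}. Call a state $\sigma$ \emph{direct} if $g(\sigma)=\min_{j\in\mathcal{S}}\lambda_j(\sigma)$. For each $\sigma$, fix a minimizer $q^\sigma\in\mathcal{Q}$ of $F(\sigma,\cdot)$, and take it to be a point mass in $\mathcal{S}$ when $\sigma$ is direct.

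Suppose that $\sigma$ is not direct. Let $\mathcal{A}_\sigma$ be $\{0,\dots,M\}$ in Problem~1, and a pair $\{0,j\}$ containing the support of $q^\sigma$ in Problem~2. Let $\ell_\sigma$ have the smallest loss rate in $\mathcal{A}_\sigma\setminus\{0\}$, and let $\ell'_\sigma$ have the smallest in $\mathcal{A}_\sigma\setminus\{\ell_\sigma\}$. We record three facts.
\begin{itemize}
\item We have $\ell_\sigma\notin\mathcal{S}$. Indeed, the first term of (\ref{eq:F}) gives $g(\sigma)\ge\lambda_{\ell_\sigma}(\sigma)$, while $g(\sigma)<\min_{j\in\mathcal{S}}\lambda_j(\sigma)$.
\item We have $g(\sigma)>0$. Indeed, $F$ vanishes only if $q$ is concentrated on lossless links in $\mathcal{S}$, and $\sigma$ would then be direct.
\item The speaker can produce any letter in $\mathcal{A}_\sigma$. In Problem~1, this holds because information is shared. In Problem~2, encoder $\ell_\sigma$ transmits regardless of the message, and the speaker produces letter $0$ by colliding with it.
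\end{itemize}

\begin{lemma}\label{lem:bit}\emph{
The speaker can signal one bit so that the first delivered packet either comes from $\mathcal{S}$ or reveals the bit to all terminals. For every $\eta>G$, the number $\tau$ of slots up to that delivery satisfies $\E[\eta^{-\tau}]\le\kappa$, for either bit and every initial channel state, provided $\eta<1$.}
\end{lemma}

\begin{IEEEproof}
Let $\sigma$ be a state that is not direct, and let $\lambda\le\lambda'$ be the loss rates of $\ell_\sigma$ and $\ell'_\sigma$. We claim that
\begin{align}\label{eq:key}
\sqrt{\lambda\lambda'}\le g(\sigma).
\end{align}
We may assume $\lambda>0$. Let $t$ be the mass of $q^\sigma$ at $\ell_\sigma$, and put $x=\lambda/\lambda'\in(0,1]$. Recall that $\ell_\sigma\notin\mathcal{S}$ and $\rho\le2$. The weighted arithmetic-geometric mean inequality and $1-\lambda\ge\lambda'-\lambda$ give
\begin{align*}
g(\sigma)\ge\lambda^t(\lambda')^{1-t}+(1-\lambda)t^3\ge\lambda'\big(x^t+(1-x)t^3\big).
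\end{align*}
If $t\le1/2$, then $x^t\ge\sqrt{x}$. If $t>1/2$, then
\begin{align*}
\sqrt{x}-x^t&\le(t-\tfrac12)\sqrt{x}\,\ln(1/x)\\
&\le(t-\tfrac12)(1-x)\le t^3(1-x).
\end{align*}
Here we used $1-e^{-s}\le s$, then $\sqrt{x}\ln(1/x)\le1-x$, and then $t-t^3\le2/(3\sqrt3)<1/2$. This proves (\ref{eq:key}).

In a direct state, use the letter on which $q^\sigma$ is concentrated. In any other state $\sigma$, alternate between $\ell_\sigma$ and $\ell'_\sigma$ over the successive visits to $\sigma$. Start with $\ell_\sigma$ if the bit is $0$, and with $\ell'_\sigma$ if it is $1$. A delivery in a direct state comes from $\mathcal{S}$. Any other delivery identifies the letter, and hence the bit.

Condition on the channel states. A visit to a direct state $\sigma$ yields no delivery with probability $g(\sigma)$. Two successive visits to any other state $\sigma$ yield none with probability $\lambda\lambda'\le g(\sigma)^2$. Each such state has at most one unpaired visit, and $g(\sigma)>0$ there. So the probability that $\tau>k$ is at most $\kappa\prod_{t<k}g(\sigma_t)$. By (\ref{eq:upperG}), $\Prob(\tau>k)\lesssim\eta_1^k$ for any $\eta_1\in(G,\eta)$, and the moment bound follows.
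\end{IEEEproof}

\begin{lemma}\label{lem:pipe}\emph{
For every $\eta>G$, there is $\kappa$ with the following property. For every $n$, there is an $n$-slot protocol that conveys to the monitor, without error, the first $L$ bits of any infinite binary string held by the speaker. The number $L$ is determined by the headers and channel states. For every initial channel state,
\begin{align*}
\E\big[2^{-\rho L}\mathds{1}_{\mathcal{N}}\big]\le\kappa\eta^n,
\end{align*}
where $\mathcal{N}$ is the event that no packet from $\mathcal{S}$ is delivered. The joint law of the headers and channel states does not depend on the string.}
\end{lemma}

\begin{IEEEproof}
If $\eta\ge1$, remain silent and take $L=0$. Otherwise fix $\eta_1\in(G,\eta)$. The protocol runs in cycles, each with a data phase and a control phase. If a packet from $\mathcal{S}$ is delivered, the current cycle ends and all encoders stay silent for the remaining slots. We call a cycle \emph{successful} if it ends without such a delivery. The constants below depend on neither $n$ nor the length $K$ of the data phase.

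\emph{Data phase.} The speaker adds, modulo two, a fresh sequence of fair bits from the seed to the unsent part of its string. The result is the binary expansion of a point $\xi$ that is uniform on $[0,1)$ and independent of the string and the past.

Take $\mathsf{U}$ in Lemma~\ref{lem:recursion} to be uniform on $[0,1)$. In each of $K$ slots, with channel state $\sigma$, split $[0,1)$ into consecutive intervals, one for each letter in the support of $q^\sigma$. Choose them so that their masses under the current tilted law are given by $q^\sigma$. The speaker produces the letter whose interval contains $\xi$. All terminals can compute these intervals.

The $K$ splittings cut $[0,1)$ into at most $MK+1$ half-open cells, and the final tilted density is constant on each cell. Let $\mathcal{J}$ be the cell that contains $\xi$. Its tilted mass is at most one, so its length satisfies
\begin{align*}
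|\mathcal{J}|\le Z(\mathbf{h})\Prob(\mathbf{h}|\xi)^{-1/(1+\rho)}.
\end{align*}
Conditionally on the channel states, the equality case of Lemma~\ref{lem:recursion} gives
\begin{align*}
\E\big[|\mathcal{J}|^\rho\mathds{1}_{\mathbf{h}\in\mathcal{N}_K}\big]&\le\sum_{\mathbf{h}\in\mathcal{N}_K}Z(\mathbf{h})^\rho\int\Prob(\mathbf{h}|\xi)^{\frac1{1+\rho}}d\xi\\
&=\prod_{t<K}g(\sigma_t).
\end{align*}
By (\ref{eq:upperG}), the average over the channel states is at most $\kappa\eta_1^K$.

\emph{Control phase.} Let $l=\lfloor\log_2(1/|\mathcal{J}|)\rfloor$, so that $|\mathcal{J}|\le2^{-l}\le2|\mathcal{J}|$. The cell $\mathcal{J}$ meets at most two dyadic intervals of length $2^{-l}$. Using Lemma~\ref{lem:bit} repeatedly, the speaker sends the index of $\mathcal{J}$, and one more bit to identify the dyadic interval that contains $\xi$. This takes $K'=\lceil\log_2(MK+1)\rceil+1$ bits. The monitor then knows the first $l$ digits of $\xi$, and hence the next $l$ bits of the string. Every letter is a function of the points $\xi$, the channel states, and the past headers. This proves the last assertion of the lemma.

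\emph{Duration.} Let $\tau$ be the length of a cycle, and let $\kappa_1\ge1$ be the constant of Lemma~\ref{lem:bit}. Conditionally on any past,
\begin{align}
\E[\eta^{-\tau}]&\le\eta^{-K}\kappa_1^{K'},\label{eq:cycle1}\\
\E\big[\eta^{-\tau}2^{-\rho l}\mathds{1}_{\text{successful}}\big]&\le\kappa(\eta_1/\eta)^K\kappa_1^{K'}.\label{eq:cycle2}
\end{align}
The factor $\kappa_1^{K'}$ grows only polynomially in $K$. We can thus fix $K$ so that the right side of (\ref{eq:cycle2}) is at most $1/2$. Let $\kappa_2$ be the right side of (\ref{eq:cycle1}) for this $K$.

Let $L$ be the total number of bits conveyed by the successful cycles completed within $n$ slots. Let $t_m$ be the total length of the first $m$ cycles, and let $L_m$ be their total number of bits. On $\mathcal{N}$, there is $m\ge0$ such that the first $m$ cycles are successful and $t_m\le n<t_{m+1}$. By (\ref{eq:cycle1}) and Markov's inequality, the conditional probability of $t_{m+1}>n$ given the first $m$ cycles is at most $\kappa_2\eta^{n-t_m}$. Therefore, by (\ref{eq:cycle2}),
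\begin{align*}
\E\big[2^{-\rho L}\mathds{1}_{\mathcal{N}}\big]&\le\kappa_2\eta^n\sum_{m\ge0}\E\big[\eta^{-t_m}2^{-\rho L_m}\mathds{1}_{m\text{ successes}}\big]\\
&\le\kappa_2\eta^n\sum_{m\ge0}2^{-m}=2\kappa_2\eta^n.
\end{align*}
\end{IEEEproof}

The last lemma is a form of the data-rate theorem of~\cite{nair}. We include a proof because we need a bound that is uniform in the starting time.

\begin{lemma}\label{lem:source}\emph{
Let $\chi_{k+1}=A\chi_k+\nu_k$ in $\mathbb{R}^d$, where $\spr(A)=e^r\ge1$ and $\chi_0,\nu_0,\nu_1,\dots$ are independent Gaussian vectors with bounded second moments. Let $\varepsilon>0$ and $\beta=\lceil nd(r+\varepsilon)/\ln2\rceil$. For every sufficiently large $n$, there is $\kappa$ such that the following holds for every $t_0\ge0$. There is a causal code that emits $\beta$ bits at each multiple of $n$ after $t_0$. From $\chi_{t_0}$ and the bits emitted up to any time $t\ge t_0$, one can estimate $\chi_k$, for every $k\ge t$, with MSE at most $\kappa e^{2(r+\varepsilon)(k-t)}$. For $t_0=0$, there is also such a code whose decoder does not need $\chi_0$.}
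\end{lemma}

\begin{IEEEproof}
Let $t_1<t_2<\cdots$ be the multiples of $n$ after $t_0$. Put $\bar{\chi}_0=\chi_{t_0}$, or $\bar{\chi}_0=0$ for the last assertion. Let $J_i\in\mathbb{Z}^d$ be the coordinatewise rounding of $\chi_{t_i}-A^{t_i-t_{i-1}}\bar{\chi}_{i-1}$, and put
\begin{align*}
\bar{\chi}_i=A^{t_i-t_{i-1}}\bar{\chi}_{i-1}+J_i.
\end{align*}
Then $|\chi_{t_i}-\bar{\chi}_i|\le\sqrt{d}$ for $i\ge1$.

Let $\Theta=e^{(r+\varepsilon/3)n}$. Since $\|A^t\|\lesssim e^{(r+\varepsilon/3)t}$, we have $1+|J_i|\le\Theta X_i$, where $X_i$ depends only on the noise between $t_{i-1}$ and $t_i$, and possibly on $\chi_0$ when $i=1$. The $X_i$ are independent, and each of their moments is bounded uniformly in $i$, $n$, and $t_0$.

Choose $d'>d$ with $d'(r+\varepsilon/3)\le d(r+2\varepsilon/3)$. The sum of $(1+|J|)^{-d'}$ over $\mathbb{Z}^d$ is finite. By Kraft's inequality, $\mathbb{Z}^d$ therefore has a prefix code in which $J_i$ has length $l_i\le d'\log_2(1+|J_i|)+\kappa$. Hence
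\begin{align*}
2^{l_i-\beta}\le\kappa e^{-nd\varepsilon/3}X_i^{d'},
\end{align*}
with $\kappa$ independent of $n$. For large $n$, the right side has fifth moment at most $1/2$. Fix such an $n$.

At time $t_i$, append the codeword of $J_i$ to a buffer and emit its first $\beta$ bits, padding with zeros if there are fewer. The decoder can recognize the padding because the code is prefix-free. The number of bits left in the buffer is
\begin{align*}
Y_i=\max\Big\{0,\ \max_{1\le m\le i}\textstyle\sum_{s=m}^i(l_s-\beta)\Big\}.
\end{align*}
By the independence of the $X_i$, we have $\E[2^{5Y_i}]\le1+\sum_{m\ge1}2^{-m}=2$.

Suppose that exactly $m\ge1$ of $J_1,\dots,J_i$ are not fully emitted at time $t_i$. Then $Y_{i-m+1}>(m-1)\beta$. Since $2^\beta\ge\Theta$, this has probability at most $2\Theta^{-5(m-1)}$. In that case, the decoder estimates $\chi_{t_i}$ by $A^{t_i-t_{i-m}}\bar{\chi}_{i-m}$. For fixed $m$, the error of this predictor has fourth moment at most $\kappa\Theta^{4m}$. By the Cauchy--Schwarz inequality, the MSE at time $t_i$ is at most
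\begin{align*}
d+\kappa\sum_{m\ge1}\Theta^{2m}\,\Theta^{-5(m-1)/2}<\infty,
\end{align*}
uniformly in $i$ and $t_0$. Predicting $\chi_k$ from the estimate at the last $t_i\le t$ gives the stated bound.
\end{IEEEproof}

\end{document}
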